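# The Price of Fair Exposure in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Merit-based fairness of exposure asks a bandit algorithm to show each item in proportion to a function of its mean reward. Known guarantees cover multi-armed and linear bandits, and they become vacuous for steep merit functions. We characterize the attainable pairs of fairness regret and reward regret for contextual bandits with general reward models. For each monotone merit function, under a normalization at the bottom of the reward range, two explicit inequalities are necessary and sufficient up to constants and one logarithmic factor. This holds for every reward target at or above the conventional minimax rate. The upper bound is a reduction to online regression, and it extends to rankings.

The characterization reveals a conflict between learning to be fair and earning the reward of the fair policy. With $K$ arms, $N$ models and a logistic merit function of steepness $c$, the optimal trade-off is the hyperbola $\mathrm{FR}_T\cdot\mathrm{RR}_T=\widetilde\Theta(c^2KT\ln N)$. With an exponential merit function of the same steepness, the optimal fairness regret $\widetilde\Theta(c\sqrt{KT\ln N})$ is compatible with the conventional reward regret.

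## 1 Introduction

Recommender systems decide how much attention sellers, artists and writers receive. Wang et al. (2021) brought this concern to bandit learning with the FairX problem. Each arm is owed exposure proportional to its merit $f(\mu)$, where $\mu$ is its unknown mean reward. *Fairness regret* measures the distance from this allocation, and *reward regret* measures the reward lost relative to it. For $K$ arms they obtain regrets $\widetilde O(L\sqrt{KT}/\gamma)$ and $\widetilde O(\sqrt{KT})$, where $f$ is $L$-Lipschitz and bounded below by $\gamma$. They prove analogous bounds for linear bandits.

These results leave open what it costs to learn a given fairness criterion. The ratio $L/\gamma$ can be enormous. For the merit function $e^{c\mu}$ of their experiments, it equals $ce^{2c}$ on $[-1,1]$. Platforms also use nonlinear models and display rankings. Finally, since the reward bound does not involve $f$, one might hope that learning to be fair never costs users additional reward.

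To see why it can, consider a merit function that acts as a soft quality bar. One item is excellent and the others lie just below the bar. If one of them clears the bar for a small audience, it is owed a large share of that audience, although it is still far worse than the best item. A reward maximizer has little reason to look for this audience. A fair learner has to look for it, and users pay for the search.

We show that this example captures the obstruction to fair learning in general. Call two mean rewards a *steep pair* if their merits differ by so much that the exposure owed to the lower one is too small to tell them apart. Each steep pair forces a certain rate of exploration. We prove that a fairness budget and a reward budget can be met essentially if and only if each of them covers this exploration.

We present two algorithms, each making one call to a regression oracle per round. FairX-Probe is explicit and attains the optimal fairness regret up to a constant. FairX-Balance attains the trade-off between the two regrets. Both allow adaptively chosen contexts and arbitrary polymatroid constraints on exposure, which include rankings. The matching lower bound needs only i.i.d. contexts and a single display slot. It also determines the minimax fairness regret of allocation rules that are not proportional to merit.

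## 2 Related Work

Foster and Rakhlin (2020) reduce conventional contextual bandits to online regression. For $N$ models this gives regret $O(\sqrt{KT\ln N})$, which is optimal up to logarithmic factors (Agarwal et al., 2012). We follow their method of certifying a per-round inequality, which Foster et al. (2021) developed into the decision-estimation coefficient. Our reward analysis uses the decoupling argument for Thompson sampling of Russo and Van Roy (2016). Our lower bound hides the true model in a context made of random signs, as Marinov and Zimmert (2021) do for model selection.

Fairness of exposure originates in ranking (Singh and Joachims, 2018; Biega et al., 2018). Do et al. (2023) give regret bounds for fair ranking with contextual bandits. They optimize a known concave function of time-averaged outcomes, whereas we track an unknown allocation in every round. When exact proportionality is infeasible, our target is the lexicographically optimal base of Fujishige (1980). Other notions of fairness to arms are studied by Joseph et al. (2016) and Liu et al. (2017).

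For exponential merit, the fair policy is also the optimum of a KL-regularized bandit. That literature bounds a single regularized regret, in terms of the eluder dimension (Zhao et al., 2025) or for multi-armed bandits (Ji et al., 2026). Wang, Hong and Wang (2026) remove the eluder dimension through greedy sampling, with a factor exponential in $c$.

The closest work is Wang et al. (2021), whose regret definitions we adopt. Their lower bounds exhibit two particular merit functions that force linear fairness regret. Extensions to restless bandits (Sood et al., 2024) and to groups (Pokhriyal et al., 2024) keep the Lipschitz and minimum-merit conditions. We give upper and lower bounds for each merit function individually. Our characterization is for the worst model class of a given size, so special classes such as multi-armed bandits can be easier.

## 3 Contextual Bandits in the FairX Setting

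We first describe the setting and the lower bound, and then the two algorithms. Appendix A contains all proofs.

### 3.1 FairX Setting for Contextual Bandits and Rankings

In round $t\in[T]$ the learner sees a context $x_t$, which may depend on the past. The context determines a set $A$ of at most $K$ arms, where $K\ge2$. Their mean rewards are $\mu_t=g^\star(x_t)\in[-1,1]^A$ for an unknown $g^\star$ in a known class $\mathcal G$. The learner chooses a distribution $p_t$, draws $a_t\sim p_t$, and observes a reward $r_t\in[-2,2]$ with conditional mean $\mu_{t,a_t}$.

The context may also restrict $p_t$ to a polytope
$$P=\{p\in\Delta(A):\ p(S)\le h(S)\ \text{ for all }S\subseteq A\}.$$
Here $h$ is monotone and submodular, with $h(\emptyset)=0$, $h(A)=1$ and $h(\{a\})>0$. The *single-slot* problem is $P=\Delta(A)$.

For rankings, suppose the user examines position $i$ with probability $b_i$, where $b_1\ge b_2\ge\cdots$, and let $a_t$ be the examined item. The exposure vectors of randomized rankings then form the polytope with $h(S)=b_1+\dots+b_{|S|}$.

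A merit function is any nondecreasing $f:[-1,1]\to(0,\infty)$. The *fair policy* is
$$\pi(\mu)=\arg\max_{p\in P}\sum_a f(\mu_a)\ln p_a .$$
It equals the proportional allocation $f(\mu_a)/\sum_bf(\mu_b)$ whenever that allocation lies in $P$, and in particular for a single slot. The regrets are
$$\mathrm{FR}_T=\sum_{t=1}^T\|p_t-\pi(\mu_t)\|_1,\qquad \mathrm{RR}_T=\sum_{t=1}^T\langle\pi(\mu_t)-p_t,\mu_t\rangle .$$

Write $I_p(z)=\sum_ap_az_a^2$. Our algorithms use the class and the feedback only through the following condition.

**Condition 3.1.1 (Regression Oracle).** Before $p_t$ is chosen, an oracle supplies a prediction $m_t\in[-1,1]^A$. With probability at least $1-1/T$,
$$\sum_{t=1}^T I_{p_t}(\mu_t-m_t)\le\varepsilon T.$$

If $|\mathcal G|\le N$, exponential weights satisfies this with $\varepsilon T=36\ln N+144\ln T$ (Lemma A.5.1).

Now fix per-round budgets $\varphi\in(0,1]$ for fairness regret and $\rho>0$ for reward regret. A pair $-1\le u<v\le1$ is **steep** if
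$$\frac{f(v)}{f(u)}>1+\varphi+\frac{\varphi(v-u)^2}{\varepsilon}.$$
Define
$$\alpha(u,v)=\frac{\varepsilon}{\varphi(v-u)^2},\qquad
\mathrm{cost}(u,v)=\sup\Big\{(w-u)\frac{f(v)}{f(w)}:\ v\le w\le1,\ f(w)\le\frac{Kf(v)}{\varphi}\Big\}.$$
Informally, $\alpha$ is the rate at which one must check whether an arm believed to have mean $u$ has mean $v$. The cost is the reward that a check takes from a better arm of mean $w$. A steep pair is **affordable** if
$$K\alpha(u,v)\le\varphi\qquad\text{and}\qquad K\alpha(u,v)\,\mathrm{cost}(u,v)\le\rho. \tag{1}$$

**Condition 3.1.2 (Admissible Budgets).** Every steep pair is affordable. In this case we call $(\varphi,\rho)$ *$\varepsilon$-admissible*.

Call $(\varphi,\rho)$ *achievable* if, for every single-slot problem with $|\mathcal G|\le N$ and i.i.d. contexts, some algorithm has $\mathbb E\,\mathrm{FR}_T\le\varphi T$ and $\mathbb E\,\mathrm{RR}_T\le\rho T$ for all $g^\star\in\mathcal G$. The algorithm may know the context distribution and use unlimited computation.

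**Theorem 3.1.3 (Lower Bound for Every Merit Function).** *Let $N\ge(4KT)^4$, $\varepsilon=(\ln N)/T$ and $1/T\le\varphi\le2^{-19}$. Suppose $(\varphi,\rho)$ is achievable. Then, for the budgets $(2^{19}\varphi,\rho)$, every steep pair with $2u-v\ge-1$ is affordable. If $f$ is constant on $[-1,0]$, these budgets are $\varepsilon$-admissible.*

The restriction $2u-v\ge-1$ lets the hard instances perturb $u$ in both directions. The last sentence covers every merit function on $[0,1]$, provided that negative means are allowed and receive merit $f(0)$.

### 3.2 FairX-Probe Algorithm

Assume Condition 3.1.2 with $\varphi\le1/2$. Let $\mu^{a\to v}$ denote $\mu$ with coordinate $a$ replaced by $v$. Call $v$ a *candidate* for arm $a$ if $(\mu_a,v)$ is steep and $\pi_a(\mu^{a\to v})\ge\varphi/K$.

For each arm, choose a candidate $v_a$ at which $\alpha(\mu_a,v)\,\pi_a(\mu^{a\to v})$ is at least half its supremum over candidates, and set $\alpha_a=\alpha(\mu_a,v_a)$. If there is no candidate, set $\alpha_a=0$. The *probing policy* is
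$$q(\mu)=\Big(1-\sum_a\alpha_a\Big)\pi(\mu)+\sum_a\alpha_a\,\pi(\mu^{a\to v_a}).$$
With probability $\alpha_a$, it acts fairly under the assumption that arm $a$ has been underrated. By (1) we have $\sum_a\alpha_a\le\varphi$, so $q(\mu)\in P$. FairX-Probe plays $p_t=q(m_t)$.

**Theorem 3.2.1 (FairX-Probe Fairness Regret).** *Under Conditions 3.1.1 and 3.1.2 with $\varphi\le1/2$, FairX-Probe has $\mathrm{FR}_T\le10\varphi T$ with probability at least $1-1/T$.*

For $\rho=2$, the second inequality in (1) follows from the first. Theorems 3.1.3 and 3.2.1 therefore match up to a constant when only fairness matters. However, Theorem 3.2.1 only gives $\mathrm{RR}_T\le10\varphi T$, which is insufficient when $\rho\ll\varphi$.

### 3.3 FairX-Balance Algorithm

Small reward regret calls for optimism, but a regression oracle provides no confidence region. FairX-Balance instead departs from the prediction and records the size $J_t$ of each departure. Once these add up to a multiple of the oracle's total error, it doubles the price $\eta$ of departing.

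Let $\lambda=\varphi/\varepsilon$. Given a prediction $m$, the algorithm seeks $p\in P$ and $J\in[0,4]$ such that, for all $\mu\in[-1,1]^A$,
$$\|p-\pi(\mu)\|_1\le19\varphi+160\lambda\big(I_p(\mu-m)+J\big), \tag{2}$$
$$\langle\pi(\mu)-p,\mu\rangle\le3\rho+\eta\big(I_p(\mu-m)-J/2\big). \tag{3}$$
These constraints are convex in $(p,J)$ and do not involve $\mathcal G$.

> **Algorithm 1: FairX-Balance**
>
> 1. Set $\eta=\rho/\varepsilon$ and $S=0$.
> 2. For $t=1,\dots,T$, repeat Steps 3–6.
> 3. Observe $x_t$ and obtain $m_t$ from the oracle.
> 4. Find $(p_t,J_t)$ satisfying (2) and (3) with $m=m_t$.
> 5. Draw $a_t\sim p_t$, observe $r_t$, and update the oracle.
> 6. Add $J_t$ to $S$. If $S\ge4\varepsilon T$, double $\eta$ and reset $S$ to $0$.

The next three theorems assume Conditions 3.1.1 and 3.1.2, with $1/T\le\varphi\le1/2$ and $\rho\ge\sqrt{K\varepsilon}$.

**Theorem 3.3.1 (FairX-Balance Fairness Regret).** *Step 4 is always feasible. With probability at least $1-1/T$,*
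$$\mathrm{FR}_T=O\big(\varphi T\ln(2+\varphi/\rho)\big).$$

**Theorem 3.3.2 (FairX-Balance Reward Regret).** *On the same event, $\mathrm{RR}_T\le4\rho T$.*

**Theorem 3.3.3 (Running Time).** *Consider single-slot problems with $\varepsilon,\rho\in[1/T,1]$. Given a fixed table of $\mathrm{poly}(K,T)$ values of $f$, Step 4 takes $\mathrm{poly}(K,T)$ arithmetic operations.*

The constants in the regret bounds are absolute. In particular, the guarantees for rankings are the same as for a single slot.

## 4 The Fairness–Reward Frontier

Throughout this section, $N\ge(4KT)^4$ and $\varepsilon=(\ln N)/T$.

### 4.1 Which budgets can be met?

Combining the upper and lower bounds gives our main result.

**Theorem 4.1.1 (Characterization of the Frontier).** *There is an absolute constant $C$ such that the following holds. Let $f$ be any merit function that is constant on $[-1,0]$, and let $\varphi\ge1/T$ and $\rho\ge\sqrt{K\varepsilon}$.*

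1. *If $(\varphi,\rho)$ is achievable and $\varphi\le2^{-19}$, then $(2^{19}\varphi,\rho)$ is $\varepsilon$-admissible.*
2. *If $(\varphi,\rho)$ is $\varepsilon$-admissible and $\varphi\le1/144$, then $\big(C\varphi\ln(2+\varphi/\rho),\,C\rho\big)$ is achievable.*

*Part 2 holds for all merit functions, for adaptive contexts, and under polymatroid constraints.*

The requirement on $\rho$ says that the reward target is at least $R_0=\sqrt{KT\ln N}$, the conventional contextual bandit rate.

### 4.2 When do fairness and reward conflict?

Suppose first that $f$ is $L$-Lipschitz and at least $\gamma$. For $\varphi=L\sqrt\varepsilon/(2\gamma)$, the AM–GM inequality shows that no pair is steep. Hence $q=\pi$, and the plug-in policy has fairness regret $O\big((L/\gamma)\sqrt{T\ln N}\big)$. This supports the conjecture of Wang et al. (2021) that fair policies explore implicitly. It also explains why no conflict appears at the scale of their bounds.

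Steep merit functions behave differently. Below, tildes hide factors polylogarithmic in $T$.

**Theorem 4.2.1 (Exponential and Logistic Merit).** *Let $\varepsilon\le1$, $c\ge2\ln(8/\varepsilon)$ and $cR_0\le T/288$. Write $F=\varphi T$ and $R=\rho T$. The lower bounds below concern achievable pairs with $1\le F\le2^{-19}T$.*

1. *For $f(\mu)=e^{c\mu}$, every such pair has $F=\widetilde\Omega(cR_0)$. The regrets $F=\widetilde O(cR_0)$ and $R=O(R_0)$ are achievable together.*
2. *For $f(\mu)=1/(1+e^{-c\mu})$, every such pair has*
$$F=\widetilde\Omega(cR_0)\qquad\text{and}\qquad F\cdot R=\widetilde\Omega(c^2R_0^2).$$
*For every $R\in[R_0,cR_0]$ with $c^2R_0^2/R\le T/288$, fairness regret $\widetilde O(c^2R_0^2/R)$ and reward regret $O(R)$ are achievable together.*

The true dependence on steepness is thus polynomial, although $L/\gamma$ is exponential in $c$. For logistic merit, demanding the best rate for either regret multiplies the other by about $c$.

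### 4.3 What about other fairness criteria?

Let $\Pi:[-1,1]^K\to\Delta([K])$ be any allocation rule that depends on the means only after they are clipped to $\mathcal C=[-\frac13,\frac13]^K$. The clipping again leaves room for two-sided perturbations. Define the regrets with $\Pi$ in place of $\pi$, and let $F^\star$ be the infimum of the achievable fairness regrets. Consider the following ratio form of the decision-estimation coefficient:
$$\mathrm{dec}_\Pi(\varepsilon)=\sup_{\nu\in\mathcal C}\ \inf_{p}\ \sup_{\mu\in\mathcal C}\ \frac{\|p-\Pi(\mu)\|_1}{1+I_p(\mu-\nu)/\varepsilon}.$$

**Theorem 4.3.1 (Arbitrary Allocation Rules).** *With absolute constants, $1+F^\star=\Theta\big(1+T\,\mathrm{dec}_\Pi(\varepsilon)\big)$.*

The upper bound is the standard argument of Foster et al. (2021). The lower bound shows that this reduction to regression is optimal for every such criterion, including its dependence on $\ln N$.

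## 5 Conclusions

We characterized the cost of learning fair exposure with general reward models. It is governed by the steep pairs of the merit function, which determine both the best fairness regret and whether users must pay for it. Open questions include whether the factor $\ln(2+\varphi/\rho)$ is necessary, what the frontier looks like below reward regret $R_0$, and whether Step 4 can be solved in polynomial time for rankings.

## A Proofs of the Theorems

### A.1 Proof of Theorem 3.1.3

The first lemma applies to any allocation rule $\Pi$ on at most $K$ arms.

**Lemma A.1.1 (Forced Exploration).** *Let $N\ge(4KT)^4$, $\varepsilon=(\ln N)/T$ and $\varphi\ge1/T$, and let $(\varphi,\rho)$ be achievable for $\Pi$. Fix a mean vector $\nu$ and at most $K$ directions $d$. Suppose that, for each direction, $\nu\pm d$ have entries in $[-1,1]$ and*
$$\ell(d):=\|\Pi(\nu+d)-\Pi(\nu)\|_1\ge128\varphi.$$
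*Then some distribution $\bar p$ satisfies*
$$\|\bar p-\Pi(\nu)\|_1\le\varphi,\qquad\langle\Pi(\nu)-\bar p,\nu\rangle\le\rho,\qquad I_{\bar p}(d)\ge\frac{\varepsilon\,\ell(d)}{2^{13}\varphi}\ \text{ for each }d.$$

*Proof.* Let $n=\lceil\sqrt N\rceil$. A context is a pair $(z,\sigma)$, uniform on $[0,1)\times\{\pm1\}^n$. For each $d$, divide $[0,1)$ into $M=\lfloor\ell(d)/(128\varphi)\rfloor$ equal cells. Note that $1\le M\le T/64$.

The class contains the null model $g_0\equiv\nu$. For each $d$, each of its cells $B$, and each $j\in[n]$, it also contains
$$g_{d,B,j}(z,\sigma)=\nu+\sigma_j\mathbf 1\{z\in B\}\,d.$$
It has at most $1+KTn\le N$ members. An arm of mean $\mu$ gives reward $r\in\{-2,2\}$ with probability $(4+r\mu)/8$.

Take an algorithm achieving $(\varphi,\rho)$ on this class, and put $\bar p=T^{-1}\sum_t\mathbb E_0p_t$. The first two claims follow from its guarantees under $g_0$ and convexity.

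For the third claim, fix $d$ and $B$, write $\mathbb P_j$ for the law under $g_{d,B,j}$, and let
$$V_t=\sum_{\tau\le t}\mathbf 1\{z_\tau\in B\}\,d_{a_\tau}^2 .$$
It suffices to show that $\mathbb E_0V_T>(\ln n)/16$. Summing over the cells then gives
$$T\,I_{\bar p}(d)\ge\frac{M\ln n}{16}\ge\frac{\ell(d)}{256\varphi}\cdot\frac{\ln N}{32}.$$
Suppose instead that $\mathbb E_0V_T\le(\ln n)/16$. Define
$$Y=\sum_t\|p_t-\Pi(\nu)\|_1,\qquad\Omega=\{Y\le8\varphi T,\ V_T\le\tfrac12\ln n\}.$$
Markov's inequality gives $\mathbb P_0(\Omega)\ge3/4$.

*The event is unlikely under each alternative.* Let $W$ count the rounds with $z_t\in B$ and $\sigma_{t,j}=1$. It is binomial with mean $T/(2M)\ge32$. By Chebyshev's inequality, $W\ge T/(4M)$ with probability at least $7/8$. If this and $\Omega$ both occur, then under $g_{d,B,j}$,
$$\mathrm{FR}_T\ge\ell(d)W-Y\ge24\varphi T.$$
Hence $\mathbb P_j(\Omega)\le1/8+1/24=1/6$.

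*The event is likely under their mixture.* Set
$$\xi_t=\mathbf 1\{z_t\in B,\ V_t\le\tfrac12\ln n\}\frac{r_td_{a_t}}{4+r_t\nu_{a_t}},\qquad L_{j,t}=\prod_{\tau\le t}(1+\sigma_{\tau,j}\xi_\tau),\qquad L_t=\frac1n\sum_jL_{j,t}.$$
On $\Omega$, $L_{j,T}$ equals the likelihood ratio $d\mathbb P_j/d\mathbb P_0$. Under $\mathbb P_0$, the variable $\xi_t$ has mean zero given everything up to the choice of $a_t$. Moreover $|\xi_t|\le|d_{a_t}|\le1$.

The conditional mean of $(1+\sigma_{t,j}\xi_t)^2$ is therefore at most $\exp(d_{a_t}^2)$ when the indicator is one, and it equals $1$ otherwise. These exponents sum to at most $\frac12\ln n$, so $\mathbb E_0L_{j,t}^2\le\sqrt n$. The signs $\sigma_{t,j}$ are independent of each other and of the past, so
$$\mathbb E_0(L_t-L_{t-1})^2\le\mathbb E_0\Big(\frac1n\sum_j\sigma_{t,j}L_{j,t-1}\Big)^2\le n^{-1/2}.$$
Since $L_t$ is a martingale, $\mathbb E_0(L_T-1)^2\le T/\sqrt n\le1/4$. Thus $\mathbb E_0(1-L_T)_+=\frac12\mathbb E_0|L_T-1|\le1/4$, and
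$$\frac1n\sum_j\mathbb P_j(\Omega)=\mathbb E_0[L_T\mathbf 1_\Omega]\ge\frac34-\frac14>\frac16 .$$
This is a contradiction. ∎

*Proof of Theorem 3.1.3.* Put $\Phi=2^{19}\varphi\le1$. In this proof, steepness, $\alpha$ and cost refer to the budget $\Phi$. Fix a steep pair with $2u-v\ge-1$. Write $\alpha=\alpha(u,v)$, $\beta=f(v)-f(u)$ and $\kappa=f(v)/f(u)$. Steepness gives $\kappa>1+\Phi$ and $\alpha\beta>f(u)$.

Consider one leading arm of mean $w\ge v$ together with $k\le K-1$ arms of mean $u$, divided into groups of equal size $s$. We claim that if
$$kf(u)\le f(w)\qquad\text{and}\qquad384\varphi\le s\beta/f(w)\le1,$$
then
$$\frac{20kf(u)}{f(w)}\le\frac{20k\alpha\beta}{f(w)}\le\min\Big\{\varphi,\frac{\rho}{w-u}\Big\}. \tag{4}$$

To prove this, use one direction per group, which raises that group to $v$. Let $Z=f(w)+kf(u)\le2f(w)$. The loss of exposure of the leading arm shows that
$$\ell\ge\frac{2f(w)}{Z}\cdot\frac{s\beta}{Z+s\beta}\ge\frac{s\beta}{3f(w)}\ge128\varphi .$$
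By Lemma A.1.1, $\bar p$ gives each group mass at least $64\alpha\ell$. The $k$ arms therefore receive at least $21k\alpha\beta/f(w)$ in total. Their fair share is at most $kf(u)/f(w)\le k\alpha\beta/f(w)$. The excess is a lower bound on $\|\bar p-\pi(\nu)\|_1$, and each unit of it loses reward $w-u$. This proves (4).

We apply (4) three times.

*Step 1.* Take $w=v$ and $k=s=1$. This is allowed because $\beta/f(v)=1-1/\kappa\ge\Phi/2$. We obtain $\kappa\ge20/\varphi\ge2$, and so $\beta\ge f(v)/2$.

*Step 2.* Take $w=v$, $s=1$ and $k=\min\{K-1,\lfloor\kappa\rfloor\}$. By (4), $k\le\kappa\varphi/20<\lfloor\kappa\rfloor$. Hence $k=K-1\le\kappa$. Now (4) gives $10(K-1)\alpha\le\varphi$, so $K\alpha\le\Phi$.

*Step 3.* Take any $w\ge v$ with $f(w)\le Kf(v)/\Phi$. Then $y=\beta/f(w)$ lies in $[\Phi/(2K),1]$. Set $s=\lceil384\varphi/y\rceil$. We have $s\le\lceil K/2\rceil\le K-1$ and
$$384\varphi\le sy\le\max\{y,768\varphi\}\le1.$$
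Let $k$ be the largest multiple of $s$ that is at most $K-1$. Then $k\ge K/4$, and $kf(u)\le f(w)$ by Step 2. Now (4) gives $K\alpha(w-u)f(v)/f(w)\le\rho$. Taking the supremum over $w$ shows that the pair is affordable.

Finally, suppose $f$ is constant on $[-1,0]$. Every pair with $u\ge0$ satisfies $2u-v\ge-1$. If $(u,v)$ is steep and $u<0$, then $v>0$ and $(0,v)$ is steep as well. Moreover $\alpha(u,v)\le\alpha(0,v)$, and $\alpha(u,v)(w-u)\le\alpha(0,v)\,w$ for all $w\ge v$. So $(u,v)$ is affordable because $(0,v)$ is. ∎

### A.2 Proof of Theorem 3.2.1

The polytope $P$ contains a strictly positive point, since each arm $a$ receives $h(\{a\})>0$ at some vertex. Hence $\pi(\mu)$ is unique and strictly positive. Let
$$\theta_a(\mu)=\pi_a(\mu)/f(\mu_a)$$
be the exposure per unit of merit. The next lemma is a standard uncrossing argument for lexicographically optimal bases. Vector inequalities are coordinatewise.

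**Lemma A.2.1 (Comparison of Fair Policies).**

*(i) If $\mu\le\mu'$, then $\theta(\mu')\le\theta(\mu)$ and*
$$\|\pi(\mu')-\pi(\mu)\|_1\le2\sum_a\theta_a(\mu')\big(f(\mu'_a)-f(\mu_a)\big).$$

*(ii) Let $\mu'=\mu^{a\to v}$ with $v>\mu_a$. For $b\ne a$, let $\delta_b=\pi_b(\mu)-\pi_b(\mu')$. Then*
$$0\le\delta_b\le\pi_b(\mu)\min\{1,f(v)/f(\mu_b)\}.$$
*If $\delta_b>0$, then $f(\mu_b)\le f(v)/\pi_a(\mu')$.*

*Proof.* Write $p=\pi(\mu)$, and call $S$ tight for $p$ if $p(S)=h(S)$. By submodularity, tight sets are closed under union and intersection. If $\theta_a(\mu)<\theta_b(\mu)$, moving a little mass from $b$ to $a$ would increase the objective. So some tight set contains $a$ but not $b$. It follows that every sublevel set of $\theta(\mu)$ is tight.

Now take any $\mu,\mu'$ and any arm $b$. Write $p'=\pi(\mu')$ and
$$U=\{i:\theta_i(\mu)\le\theta_b(\mu)\},\qquad U'=\{i:\theta_i(\mu')<\theta_b(\mu')\},\qquad D=U\setminus U'.$$
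Then $b\in D$, the set $U$ is tight for $p$, and $U'$ is tight for $p'$. Therefore
$$p'(D)\le h(U\cup U')-h(U')\le h(U)-h(U\cap U')\le p(D).$$
By the definition of $D$, this implies
$$\theta_b(\mu')\sum_{i\in D}f(\mu'_i)\le\theta_b(\mu)\sum_{i\in D}f(\mu_i). \tag{5}$$

For (i), inequality (5) gives $\theta(\mu')\le\theta(\mu)$. Hence $p'_a-p_a\le\theta_a(\mu')(f(\mu'_a)-f(\mu_a))$, and we use $\|p'-p\|_1=2\sum_a(p'_a-p_a)_+$.

For (ii), part (i) gives $\delta_b\ge0$. Apply (5) with $\mu$ and $\mu'$ exchanged. For the resulting set $D\ni b$,
$$\frac{\pi_b(\mu')}{\pi_b(\mu)}\ge\frac{\sum_{i\in D}f(\mu_i)}{\sum_{i\in D}f(\mu'_i)}\ge1-\frac{f(v)}{f(\mu_b)} .$$
If $\delta_b>0$, the middle ratio is below one, so $a\in D$. Then $\theta_a(\mu')\le\theta_b(\mu')\le1/f(\mu_b)$, which is the last claim. ∎

**Lemma A.2.2 (The Probing Policy).** *For every $\mu$:*

*(i) $\|q(\mu)-\pi(\mu)\|_1\le2\varphi$ and $q(\mu)\ge\pi(\mu)/2$.*

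*(ii) $\langle\pi(\mu)-q(\mu),\mu\rangle\le\rho$.*

*(iii) If $\bar\mu\ge\mu$ and $-1\le y\le\bar\mu_a$, then*
$$\theta_a(\bar\mu)\,|f(y)-f(\mu_a)|\le\varphi\Big(\pi_a(\bar\mu)+\frac1K\Big)+2\lambda\,q_a(\mu)(y-\mu_a)^2 .$$

*Proof.* Part (i) follows from $\sum_a\alpha_a\le\varphi\le1/2$.

For (ii), fix an arm $a$ with $\alpha_a>0$. In the notation of Lemma A.2.1(ii),
$$\langle\pi(\mu)-\pi(\mu^{a\to v_a}),\mu\rangle=\sum_{b\ne a}\delta_b(\mu_b-\mu_a).$$
We claim that term $b$ is at most $\pi_b(\mu)\,\mathrm{cost}(\mu_a,v_a)$. If $\mu_b<v_a$, take $w=v_a$ in the definition of cost. If $\mu_b\ge v_a$ and $\delta_b>0$, then $f(\mu_b)\le Kf(v_a)/\varphi$ because $v_a$ is a candidate, so we may take $w=\mu_b$. The sum is thus at most $\mathrm{cost}(\mu_a,v_a)$. Multiply by $\alpha_a$, sum over $a$, and apply (1).

For (iii), assume $y\neq\mu_a$ and write $\Delta=|y-\mu_a|$. Lemma A.2.1(i) and part (i) give
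$$\theta_a(\bar\mu)f(\mu_a)\le\min\{\pi_a(\bar\mu),\,2q_a(\mu)\}. \tag{6}$$
There are three cases.

- *The two values do not form a steep pair.* Then $|f(y)-f(\mu_a)|\le f(\mu_a)(\varphi+\lambda\Delta^2)$, and (6) gives the claim.
- *The pair is steep and $y<\mu_a$.* By (1), $\lambda\Delta^2=1/\alpha(y,\mu_a)\ge1$. By (6), the left side is at most $2q_a(\mu)$.
- *The pair is steep and $y>\mu_a$.* Since $\mu^{a\to y}\le\bar\mu$, the left side is at most $\pi_a(\mu^{a\to y})$. Either this is below $\varphi/K$, or $y$ is a candidate. In the latter case,
$$q_a(\mu)\ge\alpha_a\pi_a(\mu^{a\to v_a})\ge\frac{\pi_a(\mu^{a\to y})}{2\lambda\Delta^2}.$$

This proves (iii). ∎

*Proof of Theorem 3.2.1.* Let $\bar\mu$ be the coordinatewise maximum of $m_t$ and $\mu_t$. Apply Lemma A.2.1(i) to each of them, and then Lemma A.2.2(iii) at $m_t$:
$$\|\pi(m_t)-\pi(\mu_t)\|_1\le2\sum_a\theta_a(\bar\mu)|f(\mu_{t,a})-f(m_{t,a})|\le4\varphi+4\lambda I_{p_t}(\mu_t-m_t).$$
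Add $\|p_t-\pi(m_t)\|_1\le2\varphi$ and sum over $t$. On the event in Condition 3.1.1, the total is at most $6\varphi T+4\lambda\varepsilon T=10\varphi T$. ∎

### A.3 Proof of Theorems 3.3.1 and 3.3.2

The main step is to show that every mixture of probing policies is nearly fair, with an error measured under the mixture itself.

**Lemma A.3.1 (Mixtures).** *Let $Q$ be a finitely supported distribution on $[-1,1]^A$. Put $p=\mathbb E_{\mu'\sim Q}\,q(\mu')$ and $J=\mathbb E_{\mu'\sim Q}\,I_p(\mu'-m)$. Then, for every $\mu$,*
$$\|p-\pi(\mu)\|_1\le18\varphi+160\lambda\big(I_p(\mu-m)+J\big).$$

*Proof.* Draw $\mu'$ and $\mu''$ independently from $Q$, and let $\bar\mu$ be the coordinatewise maximum of $\mu,\mu',\mu''$. Let $\omega_a$ be the difference between the largest and the smallest of $f(\mu_a),f(\mu'_a),f(\mu''_a)$. By Lemma A.2.1(i),
$$\|\pi(\mu)-\pi(\mu')\|_1\le4\sum_a\theta_a(\bar\mu)\,\omega_a. \tag{7}$$

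Fix $a$, and suppose that $|\mu'_a-\mu_a|\le|\mu''_a-\mu_a|$. Then
$$\omega_a\le|f(\mu_a)-f(\mu'_a)|+|f(\mu''_a)-f(\mu'_a)|,$$
$$(\mu_a-\mu'_a)^2+(\mu''_a-\mu'_a)^2\le5(\mu''_a-\mu_a)^2 .$$
Apply Lemma A.2.2(iii) at $\mu'$, with $y=\mu_a$ and with $y=\mu''_a$. In the opposite case, exchange $\mu'$ and $\mu''$. In both cases,
$$\theta_a(\bar\mu)\omega_a\le2\varphi\Big(\pi_a(\bar\mu)+\frac1K\Big)+10\lambda\Big[q_a(\mu')(\mu''_a-\mu_a)^2+q_a(\mu'')(\mu'_a-\mu_a)^2\Big].$$
Each product in the bracket has independent factors. Hence
$$\mathbb E\sum_a\theta_a(\bar\mu)\omega_a\le4\varphi+20\lambda\,\mathbb E\,I_p(\mu'-\mu)\le4\varphi+40\lambda\big(I_p(\mu-m)+J\big).$$
Combine this with (7) and the bound $\|p-\pi(\mu)\|_1\le2\varphi+\mathbb E\|\pi(\mu')-\pi(\mu)\|_1$. ∎

**Lemma A.3.2 (Feasibility).** *For every $m$ and every $\eta\ge\rho/\varepsilon$, some $(p,J)\in P\times[0,4]$ satisfies (2) with slack $\varphi$ and (3) with slack $\rho$.*

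*Proof.* Define
$$G(p,\mu)=\langle\pi(\mu)-p,\mu\rangle-\eta I_p(\mu-m).$$
This function is affine in $p$, with coefficients bounded uniformly in $\mu$. So there is a finite set $\mathcal M$ of mean vectors with
$$\sup_\mu G(p,\mu)\le\max_{\mu\in\mathcal M}G(p,\mu)+\rho/2\qquad\text{for all }p\in P.$$

Map a distribution $Q$ on $\mathcal M$ to the set of distributions supported on the maximizers of $G(\mathbb E_Q\,q(\mu'),\cdot)$ in $\mathcal M$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $Q$. Define $p$ and $J$ from $Q$ as in Lemma A.3.1. That lemma gives (2) with slack $\varphi$.

By the fixed-point property and Lemma A.2.2(ii),
$$\max_{\mu\in\mathcal M}G(p,\mu)=\mathbb E_QG(p,\mu')\le\rho+\mathbb E_Q\langle q(\mu')-p,\mu'\rangle-\eta J .$$
Since $\mathbb E_Q\,q_a(\mu')^2\le p_a$, two applications of the Cauchy–Schwarz inequality give
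$$\mathbb E_Q\langle q(\mu')-p,\mu'\rangle=\sum_a\mathrm{Cov}\big(q_a(\mu'),\mu'_a\big)\le\sum_a\sqrt{p_a\mathrm{Var}(\mu'_a)}\le\sqrt{KJ}.$$
Finally, $\sqrt{KJ}\le K/(2\eta)+\eta J/2$, and $K/(2\eta)\le K\varepsilon/(2\rho)\le\rho/2$. Thus $\sup_\mu G(p,\mu)\le2\rho-\eta J/2$, which is (3) with slack $\rho$. ∎

*Proof of Theorem 3.3.2.* Work on the event in Condition 3.1.1. Epoch $j$ consists of the rounds played with $\eta_j=2^j\rho/\varepsilon$. Let $n$ be the epoch containing round $T$. Summing (3) at $\mu=\mu_t$ gives
$$\mathrm{RR}_T\le3\rho T+\eta_n\varepsilon T-\sum_{j=0}^n\frac{\eta_j}2\sum_{t\in\text{epoch }j}J_t .$$
If $n=0$, this is at most $4\rho T$. If $n\ge1$, epoch $n-1$ was completed. It contributes at least $(\eta_{n-1}/2)\cdot4\varepsilon T=\eta_n\varepsilon T$ to the subtracted sum, so $\mathrm{RR}_T\le3\rho T$. ∎

*Proof of Theorem 3.3.1.* Feasibility is Lemma A.3.2. To bound the number of epochs, evaluate (2) and (3) at $\mu=m$. Since $\langle\pi(m)-p,m\rangle\ge-\|p-\pi(m)\|_1$, every feasible $(p,J)$ satisfies
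$$\eta J/2\le3\rho+19\varphi+160\lambda J .$$
If $\eta\ge640\max\{\varphi,\rho\}/\varepsilon$, this forces $J\le88\max\{\varphi,\rho\}/\eta<\varepsilon$. An epoch with such an $\eta$ is never completed. Hence
$$n+1\le12+\log_2\max\{1,\varphi/\rho\}.$$

A round that completes an epoch has fairness regret at most $2$. The other rounds of each epoch have $\sum_tJ_t\le4\varepsilon T$. Summing (2) over those rounds gives
$$\mathrm{FR}_T\le19\varphi T+160\varphi T+(n+1)(640\varphi T+2).$$
Since $\varphi T\ge1$, this is the claimed bound. ∎

### A.4 Proof of Theorem 3.3.3

By (1), no pair at distance at most $\sqrt\varepsilon$ is steep. So $f$ grows by a factor of at most $1+2\varphi\le2$ over that distance, and $\ln(f(1)/f(-1))=O(\sqrt T)$. By monotonicity, for any $\zeta=1/\mathrm{poly}(K,T)$ there is a table of polynomially many points that approximates every pair $(y,\ln f(y))$ to within $\zeta$.

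Let $\Psi(p,J)$ be the supremum, over $\mu$ and over the two constraints (2) and (3), of the left side minus the right side. This function is convex. It is $\mathrm{poly}(K,T)$-Lipschitz, since the bound on the number of epochs makes $\eta$ polynomial. By Lemma A.3.2, $\min\Psi\le-1/T$. Projected subgradient descent with averaging therefore finds a point with $\Psi\le0$ in polynomially many steps, provided we can find a constraint whose violation is within $1/(4T)$ of the supremum.

For each of (2) and (3), the violation has the form $\sum_aH_a(\mu_a,\pi_a(\mu))$, where the $H_a$ are explicit and $\mathrm{poly}(T)$-Lipschitz. Restrict each $\mu_a$ to the table. Enumerate guesses $Z$ for $\sum_af(\mu_a)$ on a geometric grid of ratio $e^\zeta$. For each guess, round $f(\mu_a)/Z$ to a multiple $s_a$ of $\zeta/K$, and solve
$$\max\sum_aH_a(\mu_a,s_a)\qquad\text{subject to}\qquad\Big|\sum_as_a-1\Big|\le3\zeta .$$
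Dynamic programming over the partial sums of the $s_a$ does this in polynomial time.

Every tabulated $\mu$ is feasible for some guess, and every feasible solution has $\|s-\pi(\mu)\|_1=O(\zeta)$. The total error is thus $\zeta\cdot\mathrm{poly}(K,T)$, which is below $1/(4T)$ for a suitable $\zeta$. ∎

### A.5 Proof of Theorem 4.1.1

We include the following standard lemma for completeness.

**Lemma A.5.1.** *If $|\mathcal G|\le N$, then Condition 3.1.1 can be met with $\varepsilon T=36\ln N+144\ln T$.*

*Proof.* The loss $(y-r)^2$ is $\frac1{18}$-exp-concave in $y$ when $|y-r|\le3$. Let $m_t$ be the exponentially weighted average of the models with learning rate $1/18$, and set
$$X_t=(m_{t,a_t}-r_t)^2-(\mu_{t,a_t}-r_t)^2 .$$
The usual regret bound for exp-concave losses gives $\sum_tX_t\le18\ln N$.

Write $I_t=I_{p_t}(\mu_t-m_t)$. Given the past, $x_t$ and $p_t$, we have $\mathbb EX_t=I_t$, $\mathbb EX_t^2\le36I_t$ and $|X_t|\le9$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-X_t/72}\le e^{-I_t/144}$. So $\exp\sum_{\tau\le t}(I_\tau/144-X_\tau/72)$ is a supermartingale. By Markov's inequality, $\sum_tI_t\le2\sum_tX_t+144\ln T$ with probability at least $1-1/T$. ∎

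*Proof of Theorem 4.1.1.* Part 1 is Theorem 3.1.3.

For part 2, since $N\ge T^4$, Lemma A.5.1 provides an oracle with error $72\varepsilon$. Replace $(\varphi,\rho,\varepsilon)$ by $(72\varphi,9\rho,72\varepsilon)$. This creates no new steep pairs, leaves $\alpha$ unchanged, and does not increase any cost. Admissibility is therefore preserved. Also $72\varphi\le1/2$ and $9\rho\ge\sqrt{72K\varepsilon}$, so Theorems 3.3.1 and 3.3.2 apply. The failure event adds at most $2$ to each expected regret, which is absorbed because $\varphi T\ge1$ and $\rho T\ge1$. ∎

### A.6 Proof of Theorem 4.2.1

*Upper bounds.* For both merit functions, $\ln f$ is $c$-Lipschitz. Let $\varphi\ge c\sqrt{K\varepsilon}$ and $\Delta=v-u$. If $c\Delta\le1$, then
$$f(v)/f(u)\le1+2c\Delta\le1+2\varphi\Delta/\sqrt\varepsilon\le1+\varphi+\varphi\Delta^2/\varepsilon .$$
So every steep pair has $\Delta>1/c$, and hence $K\alpha\le c^2K\varepsilon/\varphi\le\varphi$.

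The cost is always at most $2$. Therefore $(2c^2K\varepsilon/\rho,\ \rho)$ is admissible for $\rho=R/T$ in the stated range. For exponential merit,
$$\mathrm{cost}(u,v)\le\sup_{y\ge0}(\Delta+y)e^{-cy}\le\Delta+1/c\le2\Delta .$$
Hence $K\alpha\cdot\mathrm{cost}\le2cK\varepsilon/\varphi$, and $(2c\sqrt{K\varepsilon},\sqrt{K\varepsilon})$ is admissible. In both cases $1/T\le\varphi\le1/144$, so part 2 of Theorem 4.1.1 applies.

*Lower bounds.* Let $\Phi=2^{19}\varphi\le1$ and $\Lambda=\ln(8/\varepsilon)$, and take $(u,v)=(-\Lambda/c,0)$. Then $2u-v\ge-1$. For both merit functions,
$$f(v)/f(u)\ge e^\Lambda/2=4/\varepsilon>2+1/\varepsilon,$$
so the pair is steep for the budget $\Phi$. By Theorem 3.1.3 it is affordable. The first inequality in (1) gives $\Phi\ge c\sqrt{K\varepsilon}/\Lambda$.

For logistic merit, $f(1)\le2f(0)\le Kf(0)/\Phi$. Taking $w=1$ gives $\mathrm{cost}(u,v)\ge1/2$. The second inequality in (1) then gives $\Phi\rho\ge c^2K\varepsilon/(2\Lambda^2)$. ∎

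### A.7 Proof of Theorem 4.3.1

*Upper bound.* Use the oracle of Lemma A.5.1 and clip $m_t$ to $\nu_t\in\mathcal C$. Play a distribution that is within $1/T$ of the infimum in the definition of $\mathrm{dec}_\Pi$ at $\nu_t$. Clipping does not increase any coordinate error, so
$$\mathbb E\,\mathrm{FR}_T\le\big(\mathrm{dec}_\Pi(\varepsilon)+1/T\big)(T+72T)+2 .$$

*Lower bound.* Let $\varphi=(1+F^\star)/T$, so that $(\varphi,2)$ is achievable. Fix $\nu\in\mathcal C$. For each $\mu\in\mathcal C$ with $\ell_\mu:=\|\Pi(\mu)-\Pi(\nu)\|_1\ge128\varphi$, consider the compact convex set
$$\Big\{p\in\Delta([K]):\ \|p-\Pi(\nu)\|_1\le\varphi,\quad I_p(\mu-\nu)\ge\frac{\varepsilon\,\ell_\mu}{2^{13}\varphi}\Big\}.$$
Since $2\nu-\mu\in[-1,1]^K$, Lemma A.1.1 shows that any $K$ of these sets intersect. The simplex has dimension $K-1$, so Helly's theorem gives a point $p$ common to all of them. If there are no such sets, take $p=\Pi(\nu)$. In either case, for every $\mu\in\mathcal C$,
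$$\|p-\Pi(\mu)\|_1\le129\varphi+2^{13}\varphi\,I_p(\mu-\nu)/\varepsilon .$$
Hence $T\,\mathrm{dec}_\Pi(\varepsilon)\le2^{13}(1+F^\star)$. ∎
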